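# Sharp limits on the classification capacity of non-equilibrium Markov networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady state of a biochemical network can classify the signals that drive it, and the Vapnik–Chervonenkis (VC) dimension counts how many signals it can label at will. For Markov jump processes in which each of $D$ inputs drives its own $M$ edges, Floyd, Dinner, Murugan and Vaikuntanathan bounded this dimension by $(2M+1)^D$. Here we determine it up to absolute constants for all $M$ and $D$, allowing arbitrary graphs and arbitrary positive rates. It has order $M$ for one input, $M^2$ for two, and $(MD)^2\log(MD)$ for three or more. These orders are attained with output probabilities arbitrarily close to $0$ and $1$. When no output margin is required, the dimension is $(2+o(1))(MD)^2\log_2(MD)$ as $D\to\infty$, uniformly in $M$. We also show that the largest number of classes is $MD+1$ if each class must place more than half of the probability on its own node.

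## I. Introduction

A cell that converts several chemical signals into a discrete response is solving a classification problem. When the underlying kinetics is first order, the signals modulate the rates of a Markov jump process, and the response can be read from its steady state. The range of decisions available to such a system depends on how many transitions the signals can reach.

Floyd, Dinner, Murugan and Vaikuntanathan [1] made this dependence quantitative. Using the matrix-tree theorem, they proved that $D$ inputs, each driving $M$ edges, give a VC dimension of at most $(2M+1)^D$. They observed that the coefficients in the matrix-tree formula are not independent, but suggested that expressivity grows roughly as $M^D$. Later studies bounded the accuracy of stochastic computation, or the number of tasks solvable at a given margin, by dissipation and fluctuations [2–4]. Those results do not settle the VC dimension, for which Ref. [2] quotes the same exponential bound. Separately, work on mutual linearity showed that perturbing a few edges confines stationary currents [5, 6] and probabilities [7, 8] to an affine space of low dimension.

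In this work we find the order of the VC dimension for every $M$ and $D$, and its leading constant for large $D$. We place no restriction on the graph or on the magnitudes of rates and forces. The scaling $M^D$ turns out to hold for $D\le 2$ only. Beyond that, $K=MD$ driven edges expose about $2K^2$ effective parameters, and a suitable network reads of order $\log K$ labels from each. Most of our effort goes into constructing this network.

## II. Limit on binary classification from the number of driven edges

We use the model of Ref. [1]. A network is a finite connected simple graph with a positive rate in each direction on every edge. The Arrhenius parameters of Ref. [1] can produce any such rates. Each component $F_a$ of the input $\mathbf F\in\mathbb R^D$ drives $M$ edges, and different inputs drive different edges. An edge $e$ driven by $F_a$ has a tail $e_0$, a head $e_1$, and forward and backward rates

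$$W_e^{\pm}=k_e^{\pm}\exp(\pm F_a/2). \tag{1}$$

Let $\boldsymbol\pi(\mathbf F)$ be the steady state and $o$ an output node. The network gives $\mathbf F$ the label $+$ if $\pi_o(\mathbf F)>1/2$, and $-$ otherwise.

A finite set of inputs is shattered if every labeling of it is produced by some network. We write $N_{VC}(M,D)$ for the largest size of a shattered set. All logarithms are to base 2. Our main result is stated in Box 1.

> **Box 1: The VC dimension of Markov networks**
>
> **Theorem.** Let $M,D\ge1$, $K=MD$ and $\lambda=\log\big(4\mathrm e(K+1)\big)$. Then
> $$N_{VC}(M,D)\le(2K+1)(K+1)\big(\lambda+\log(2\lambda)\big). \tag{2}$$
> With absolute implied constants,
> $$N_{VC}(M,D)=\begin{cases}\Theta(M)&D=1,\\ \Theta(M^2)&D=2,\\ \Theta(K^2\log K)&D\ge3.\end{cases} \tag{3}$$
> For every $\delta\in(0,1/2)$, the lower bounds in Equation 3 hold with the same constants if the two labels require $\pi_o>1-\delta$ and $\pi_o<\delta$. Without this requirement,
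> $$\lim_{D\to\infty}\ \sup_{M\ge1}\left|\frac{N_{VC}(M,D)}{K^2\log K}-2\right|=0. \tag{4}$$
> Each lower bound is attained by varying only the rates on one graph with $O(K)$ nodes.

For example, with $M=2$ and $D=20$, Equation 2 gives about $4.3\times10^4$, whereas $(2M+1)^D\approx10^{14}$.

The upper bound starts from the representation

$$\boldsymbol\pi(\mathbf F)=\mathbf p+\sum_{e}J_e(\mathbf F)\,\mathbf g_e, \tag{5}$$

where the sum runs over driven edges and the vectors $\mathbf p,\mathbf g_e$ do not depend on $\mathbf F$. This is the mutual multilinearity of Blom and Thiele [8]. We show in the Supplementary Material that only $2K+1$ numbers from each of these $K+1$ vectors affect the classification. Equation 2 then follows from Warren's theorem [9] by the method of Goldberg and Jerrum [10].

## III. Reaching the limit by storing many labels in each rate

To match Equation 2, each effective parameter must carry about $\log K$ labels. Threshold neural networks are known to gain a logarithmic factor of this kind [11]. Here we must obtain it with far fewer input-dependent elements than parameters.

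We store the parameters in matrices of undriven couplings and use the driven edges as switches. An input selects a set $S$ of matrix entries $A_x$ and a number $t$. The network then reports the sign of

$$\prod_{x\in S}(A_x-t). \tag{6}$$

As $t$ increases, each factor changes sign once. The entries therefore act as the cells of a write-once memory [14, 15], and the order in which $r$ of them change sign can encode nearly $r\log r$ labels.

Selecting many entries at once creates crosstalk, because opening a set of rows and columns exposes every entry where they meet. We avoid this by requiring the selected entries to form an induced matching in the support of the matrix. Alon, Moitra and Sudakov [12], building on Fox and Loh [13], showed that a nearly complete graph can be divided into very large induced matchings. We use a version of their construction whose matchings can be selected with few switches.

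Two inputs suffice to choose a matrix, and a third can control the product in Equation 6. This gives the last case of Equation 3. To reach the constant 2 in Equation 4, we use almost every driven edge in both directions and cancel the resulting feedback loops exactly. The Supplementary Material contains the full proofs.

## IV. The number of classes grows linearly with the number of driven edges

Say that a network stores $N_c$ classes if there are distinct nodes $o_1,\dots,o_{N_c}$ and inputs $\mathbf F^1,\dots,\mathbf F^{N_c}$ with $\pi_{o_i}(\mathbf F^i)>1/2$ for each $i$. Then

$$\max N_c=MD+1. \tag{7}$$

Indeed, the matrix with entries $\pi_{o_j}(\mathbf F^i)$ is strictly diagonally dominant, so it has rank $N_c$. By Equation 5 its rank is at most $K+1$.

For the converse, attach $D$ paths of $M$ edges to a central node, and let $F_a$ drive every edge of path $a$ outward. This graph is a tree and obeys detailed balance. Choose the rates so that node $i$ of path $a$ has weight $\exp(iF_a-\Lambda i^2)$ relative to the center. As $\Lambda\to\infty$, the input with $F_a=2\Lambda i$ and all other components zero concentrates the probability on that node. The input $\mathbf F=\mathbf 0$ concentrates it on the center.

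For $M=1$ and $D=2$, Equation 7 allows three classes, in agreement with the failure of four-class training in Ref. [1]. It does not cover the weaker rule under which the output node need only be the most probable one.

## V. Discussion

The matrix-tree formula allows exponentially many monomials, yet the capacity of the resulting classifier is nearly quadratic in the number of driven edges. For $D\ge3$ its order depends only on the product $MD$. Adding targets to existing inputs is thus as effective, up to a constant factor, as adding new inputs. Enlarging the network beyond $O(MD)$ nodes does not raise the order further.

Our constructions use widely separated rates, and we have not bounded their dissipation or relaxation time. With such resources limited, bounds like those of Refs. [2–4] impose further restrictions. We have also not determined the leading constant at fixed $D$, or whether the constant 2 survives a fixed output margin.

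## VI. Methods

### A. Admissible simplifications

Our lower bounds require finitely many strict inequalities on $\pi_o$, at finitely many inputs. We may therefore relax the model in four ways.

1. **Rates may vanish**, provided some node is reachable from all others. The denominator of the matrix-tree formula is then positive. The steady state is continuous in the rates, so vanishing rate constants can be replaced by small positive ones.
2. **An undriven transition may run parallel to a driven edge.** Route it through a new node with a large exit rate. This multiplies the old probabilities by a common factor close to 1.
3. **An input may drive fewer than $M$ edges.** Supply the missing edges by attaching pendant nodes with small entry rates. This again multiplies the old probabilities by a common factor close to 1.
4. **Inputs may be tied together.** A variable that drives $M_a$ edges can be supplied by $\lceil M_a/M\rceil$ inputs that are always given equal values.

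### B. Gated circuits

A *gated circuit* is a finite directed graph with real arc weights $w(v,v')$, which are zero for absent arcs. It has a source with no incoming arcs and a sink with no outgoing arcs. Its other vertices are *gates*.

The circuit is controlled by integer *registers* $\mathbf q=(q_1,q_2,\dots)$. Each gate has a label $(a,i)$ and is *open* when $q_a=i$. A walk is open if all its gates are open. We define

$$\Phi_\varepsilon(\mathbf q)=\sum_{\substack{\text{open walks}\\ \text{source}\to\text{sink}}}\ \prod_{(v,v')\in\text{walk}}\varepsilon\,w(v,v'). \tag{8}$$

This series converges absolutely for small $\varepsilon>0$. Write $\Phi_\varepsilon=\Phi^+-\Phi^-$, where $\Phi^+$ and $\Phi^-$ sum the absolute values of the positive and negative terms.

The circuit *shatters* a finite set of register settings if, for every labeling, some choice of weights gives $\Phi_\varepsilon$ the prescribed nonzero signs for all small $\varepsilon$. It shatters the set *cleanly* if the weights can also be chosen to make $|\Phi_\varepsilon|/(\Phi^++\Phi^-)$ arbitrarily close to 1 on the set, uniformly for small $\varepsilon$.

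A register $a$ is *paired* if it takes only the values $0,\pm1$ and its gates come in pairs $c^+,c^-$, labeled $(a,+1)$ and $(a,-1)$. The two gates of a pair must have identical outgoing weights, but their incoming weights may differ. Other registers and their gates are called *ordinary*.

---

# Supplementary Material

## S1. Derivation of Equation 2

For a driven edge $e$, let $\mathbf d_e$ be the vector with $+1$ at $e_1$, $-1$ at $e_0$, and zeros elsewhere. Let $\mathbf W(\mathbf F)$ be the rate matrix, $\mathbf W_0=\mathbf W(\mathbf 0)$, and $\mathbf p=\boldsymbol\pi(\mathbf 0)$. If $F_a$ drives $e$, put

$$L_e(\mathbf v)=(\mathrm e^{F_a/2}-1)\,k_e^+v_{e_0}-(\mathrm e^{-F_a/2}-1)\,k_e^-v_{e_1}.$$

Then $\mathbf W(\mathbf F)\mathbf v=\mathbf W_0\mathbf v+\sum_eL_e(\mathbf v)\mathbf d_e$.

An irreducible rate matrix is invertible on vectors with zero sum. Let $\mathbf g_e$ be the zero-sum solution of $\mathbf W_0\mathbf g_e=-\mathbf d_e$. Stationarity gives Equation 5 with $J_e=L_e(\boldsymbol\pi)$. Applying $L_e$ to that equation yields

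$$(\mathbf I-\boldsymbol\Gamma)\mathbf J=\mathbf b,\qquad \Gamma_{ef}=L_e(\mathbf g_f),\quad b_e=L_e(\mathbf p).$$

The matrix $\mathbf I-\boldsymbol\Gamma$ is invertible for every $\mathbf F$. To see this, suppose $\mathbf x=\boldsymbol\Gamma\mathbf x$ and set $\mathbf v=\sum_fx_f\mathbf g_f$. Then $L_e(\mathbf v)=x_e$, so $\mathbf W(\mathbf F)\mathbf v=\mathbf 0$. Since $\mathbf v$ has zero sum, it vanishes, and so does $\mathbf x$.

The determinant of $\mathbf I-\boldsymbol\Gamma$ equals 1 at $\mathbf F=\mathbf 0$, so by continuity it is always positive. Hence $\pi_o-1/2$ has the sign of

$$\det\begin{pmatrix}\mathbf I-\boldsymbol\Gamma&-\mathbf b\\ \big((\mathbf g_f)_o\big)_f&p_o-\frac12\end{pmatrix}=\det(\mathbf I-\boldsymbol\Gamma)\left(\pi_o-\tfrac12\right). \tag{S1}$$

Number the driven edges so that their assignment to inputs is the same in every network. For fixed $\mathbf F$, the left side of Equation S1 is then a fixed polynomial of degree at most $K+1$ in the $P=(2K+1)(K+1)$ numbers

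$$k_e^+v_{e_0},\qquad k_e^-v_{e_1},\qquad v_o,\qquad\text{for }\mathbf v\in\{\mathbf p,\mathbf g_1,\dots,\mathbf g_K\}.$$

Warren's theorem [9] states that $m\ge P$ real polynomials of degree at most $d$ in $P$ variables take at most $(4\mathrm e\,dm/P)^P$ sign vectors with no zero entry.

Suppose that $m\ge P$ inputs are shattered, and choose one network for each labeling. Subtract from the $m$ polynomials a positive constant smaller than all their positive values at these networks. All $2^m$ strict sign vectors now occur. With $u=m/P$, Warren's theorem gives

$$u\le\lambda+\log u.$$

Since $\log u\le u/2$ for $u\ge4$ and $\lambda>2$, we get $u\le2\lambda$. Substituting back gives $u\le\lambda+\log(2\lambda)$, which is Equation 2. The case $m<P$ is immediate. ∎

## S2. Markov networks that evaluate gated circuits

We give two ways to turn a circuit into a network, using the simplifications in the Methods. The first yields outputs near 0 and 1, and the second uses fewer driven edges. In both, register $a$ is presented as $F_a=\Lambda q_a$. One sufficiently large $\Lambda$ serves all of the finitely many labelings. The graph does not depend on the labeling, and its number of nodes is linear in the number of driven edges.

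### A. Outputs near zero and one

**Lemma 1.** *Suppose a circuit cleanly shatters $m$ settings, and let $\delta>0$. Then a network with four driven edges per gate, driven by that gate's register, shatters $m$ inputs with $\pi_o>1-\delta$ or $\pi_o<\delta$.*

*Proof.* Fix the weights for one labeling, and take $\varepsilon$ small enough that $\varepsilon\sum_{v'}|w(v,v')|\le1/2$ for every $v$. The network has a source node, which carries the sign $+$. It has two copies of each gate and two copies $o^\pm$ of the sink, one for each sign.

A copy of a gate labeled $(a,i)$ consists of three nodes, with transitions

$$\text{in}\xrightarrow{\ \exp[\Lambda(q_a-i+1/2)/2]\ }\text{mid}\xrightarrow{\ \exp[\Lambda(i+1/2-q_a)/2]\ }\text{out}.$$

The first is the forward rate of a driven edge, and the second is the backward rate of another. The two opposite rates are zero. The nodes "in" and "mid" also jump to the source at rate 1. As $\Lambda\to\infty$, the probability of crossing from "in" to "out" tends to 1 if the gate is open and to 0 otherwise.

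An arc $(v,v')$ becomes a transition of rate $\varepsilon|w(v,v')|$ from the last node of each copy of $v$ to the first node of a copy of $v'$. The sign changes exactly when $w(v,v')<0$. Each "out" node jumps to the source at the rate that makes its total exit rate 1. The nodes $o^\pm$ jump to the source at rate $\gamma$.

Consider one excursion from the source. By dominated convergence, its probabilities of reaching $o^\pm$ tend to a common positive multiple of $\Phi^\pm$ as $\Lambda\to\infty$. A visit to $o^\pm$ has mean duration $1/\gamma$. The mean time spent elsewhere is finite and independent of $\gamma$. Therefore

$$\lim_{\Lambda\to\infty}\lim_{\gamma\to0}\pi_{o^+}=\frac{\Phi^+}{\Phi^++\Phi^-}.$$

Taking $o=o^+$ proves the lemma. ∎

### B. One driven edge for each pair of gates

**Lemma 2.** *If a circuit shatters $m$ settings, then a network shatters $m$ inputs. It uses $4g$ driven edges for an ordinary register with $g$ gates, $g+1$ for a paired register with $g$ pairs, and one further driven edge.*

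*Proof.* We arrange the driven edges in groups. A group consists of some *working* edges and one *reference* edge, all with the same rates.

- An ordinary gate labeled $(a,i)$ has two groups, each with one working edge. Their rates are $W^+=\exp[\Lambda(q_a-\theta)/2]$ and $W^-=0$. The first group has $\theta=i-1/2$ and the second has $\theta=i+1/2$.
- A paired register $a$ has one group, with a working edge for each pair. Its rates are $W^\pm=\exp[\Lambda(\pm q_a-1/2)/2]$.
- The further edge, denoted $*$, has $W^+=\exp[\Lambda(q_1-\theta)/2]$ and $W^-=0$, with $\theta$ below every value of $q_1$ in use.

All driven edges have distinct endpoints. We add an output node $o$ and a spare node. Let $\mathbf p$ be the probability vector with $p_o=1/2$ and a common value $p_*$ at all other nodes.

*Prescribing the response.* Let $\mathbf h_e$ be any sufficiently small zero-sum vectors. Define the undriven rate matrix by

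$$\mathbf U=\mathbf p\mathbf 1^{\mathsf T}-\mathbf T^{-1},\qquad \mathbf T=\mathbf I+\tfrac12\sum_e\mathbf h_e\mathbf d_e^{\mathsf T}.$$

We have $\mathbf 1^{\mathsf T}\mathbf T=\mathbf 1^{\mathsf T}$, $\mathbf T\mathbf p=\mathbf p$ and $\mathbf T\mathbf d_e=\mathbf d_e+\mathbf h_e$. Thus the columns of $\mathbf U$ sum to zero, $\mathbf U\mathbf p=\mathbf 0$, and $\mathbf U(\mathbf d_e+\mathbf h_e)=-\mathbf d_e$. The off-diagonal entries of $\mathbf U$ are positive because $\mathbf T$ is close to $\mathbf I$.

Now add the driven edges, with currents $J_e=W_e^+\pi_{e_0}-W_e^-\pi_{e_1}$. Stationarity gives

$$\boldsymbol\pi=\mathbf p+\sum_eJ_e\mathbf d_e+\mathbf u,\qquad\mathbf u=\sum_eJ_e\mathbf h_e,$$

and hence

$$J_e=\frac{W_e^+(p_*+u_{e_0})-W_e^-(p_*+u_{e_1})}{1+W_e^++W_e^-}. \tag{S2}$$

For small $\mathbf h_e$, the right side is a contraction in $\mathbf J$, uniformly in $\Lambda$. We may therefore pass to the limit $\Lambda\to\infty$ in its coefficients. In that limit $J_e$ equals $p_*+u_{e_0}$ if $W_e^+$ diverges, $-p_*-u_{e_1}$ if $W_e^-$ diverges, and $0$ if both rates tend to zero.

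*Encoding the weights.* Let $v$ be the source, an ordinary gate, or a pair. Its outgoing weights are well defined in each case. Let $\mathbf h(v)$ have the following entries:

- $\varepsilon w(v,v')$ at the tails of both working edges of each ordinary gate $v'$;
- $\varepsilon w(v,c^+)$ at the tail, and $-\varepsilon w(v,c^-)$ at the head, of the working edge of each pair $c$;
- $\varepsilon w(v,\text{sink})$ at $o$.

The entry at the spare node makes the sum zero, and all other entries vanish.

Set $\mathbf h_*=\mathbf h(\text{source})$. Give the working edge of a pair $c$ the vector $\mathbf h(c)$. Give the first and second working edges of an ordinary gate $v$ the vectors $\mathbf h(v)$ and $-\mathbf h(v)$. Give each reference edge minus the sum of the vectors of the working edges in its group. All these vectors are small when $\varepsilon$ is small.

*Reading the output.* The vector $\mathbf u$ vanishes at the endpoints of $*$ and of every reference edge. In the limit, therefore, $J_*=p_*$. Call the current of a working edge minus that of its reference its *excess*. In the three cases following Equation S2, the excess is $u_{e_0}$, $-u_{e_1}$ and $0$, respectively.

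Put $s_{\text{source}}=p_*$. For a pair, let $s_v$ be the excess of its working edge. For an ordinary gate, let $s_v$ be the first excess minus the second. Then $\mathbf u=\sum_vs_v\mathbf h(v)$.

It follows that $s_v=0$ if no gate of $v$ is open. If $\hat v$ is the open gate of $v$, then

$$s_v=\varepsilon\sum_{v'}s_{v'}\,w(v',\hat v).$$

Iterating these equations produces the walk sum of Equation 8. Hence

$$\lim_{\Lambda\to\infty}\left(\pi_o-\tfrac12\right)=\varepsilon\sum_vs_v\,w(v,\text{sink})=p_*\Phi_\varepsilon(\mathbf q),$$

which has the required sign. ∎

## S3. Reading nearly $n^2\log n$ labels from an $n\times n$ matrix

Fix $\eta\in(0,1/10]$ and an integer $Q$ with $\log Q\ge2/\eta$. Rows and columns are indexed by $V=\{0,\dots,Q-1\}^\ell$, ordered lexicographically, and $n=Q^\ell$. Throughout this section $\ell$ is sufficiently large, and constants may depend on $\eta$ and $Q$.

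### A. Dividing the matrix into blocks without crosstalk

We adapt the geometric construction of Refs. [12, 13]. Let $\mu$ be the mean of the squared Euclidean distance $|x-y|^2$ over $V\times V$, and let $\Delta=\ell^{2/3}$. Call $(x,y)$ a *cell* if

$$\big||x-y|^2-\mu\big|\le\Delta.$$

The variance of $|x-y|^2$ is at most $\ell Q^4$. By Chebyshev's inequality, there are $(1-o(1))n^2$ cells.

At most $(\ell Q+1)^{2\Delta}=n^{o(1)}$ points lie within squared distance $2\Delta$ of a given point. Greedy coloring therefore gives a coloring $\chi$ of $V$, with $n^{o(1)}$ colors, in which distinct points of one color have squared distance greater than $2\Delta$.

For $z\in\{0,\dots,2Q-2\}^\ell$, an integer $d$ with $|d-\mu|\le\Delta$, and a color $c$, define the *block*

$$X_{z,d,c}=\{x\in V:\ z-x\in V,\ |2x-z|^2=d,\ \chi(x)=c\}.$$

This block *owns* the cells $(x,z-x)$ with $x\in X_{z,d,c}$. Blocks are distinguished by their indices, so each cell has exactly one owner. A block is *large* if it has at least $n^{1-\eta}$ elements.

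**Lemma 3.** *The large blocks own $(1-o(1))n^2$ cells. If $x\ne x'$ lie in $X_{z,d,c}$, then $(x,z-x')$ is not a cell.*

*Proof.* There are at most $(2Q)^\ell n^{o(1)}\le n^{1+\eta/2+o(1)}$ blocks. Those that are not large therefore own $o(n^2)$ cells.

Both $x-z/2$ and $x'-z/2$ have squared length $d/4$. The parallelogram law gives

$$|x-(z-x')|^2=d-|x-x'|^2<(\mu+\Delta)-2\Delta=\mu-\Delta,$$

so $(x,z-x')$ is not a cell. ∎

### B. Encoding labels in the order of sign changes

The next lemma is a form of syndrome coding for write-once memories [14, 15]. We need each parity check to have a description of $O(\log n)$ bits. For this we use the standard linear construction of variables with limited independence [16].

Fix an even integer $\kappa$ with $\kappa\eta/2>1+3/\eta$. Choose a map $\phi:V\to\mathbb F_2^{\lceil\kappa\log n\rceil}$ whose values at any $\kappa$ distinct points are linearly independent. A greedy choice works, because each new value must avoid at most $n^{\kappa-1}$ sums of earlier values.

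**Lemma 4.** *Let $X$ be a large block of size $r$, and let $X_0$ consist of its first $\lceil\eta r\rceil$ elements. Put*

$$T=\lfloor(1-3\eta)r\rfloor,\qquad B=\lfloor(1-2\eta)\log n\rfloor,\qquad m=TB.$$

*There are vectors $\xi_1,\dots,\xi_m$ for which the sets*

$$S_j=X_0\cup\{x\in X:\ \xi_j\cdot\phi(x)=1\}$$

*have the following property. For any signs $\sigma_1,\dots,\sigma_m$, there are numbers $\tau_x\in\mathbb Z+\frac12$ such that*

$$(-1)^{\#\{x\in S_j:\ \tau_x<j\}}=\sigma_j\qquad(1\le j\le m). \tag{S3}$$

*Proof.* Split $1,\dots,m$ into $T$ consecutive rounds of length $B$. For round $t$, let $\psi_t(x)\in\mathbb F_2^B$ list the bits $\xi_j\cdot\phi(x)$ of that round. Call the round *bad* for a set $R\subseteq X$ if $\psi_t(R)\ne\mathbb F_2^B$.

*Choosing the vectors.* Draw the $\xi_j$ independently and uniformly. For each $t$, the values $\psi_t(x)$ are uniform and $\kappa$-wise independent. Fix $R$ with $|R|\ge\eta r$. The number $Z$ of elements of $R$ mapped to a given vector has mean

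$$\nu=|R|2^{-B}\ge\eta n^\eta.$$

Expand $\mathbb E(Z-\nu)^\kappa$ in centered indicators. Terms in which some element appears exactly once vanish. The remaining terms with $i\le\kappa/2$ distinct elements contribute $O(\nu^i)$ in total. Markov's inequality gives $\Pr(Z=0)=O(\nu^{-\kappa/2})$. Summing over at most $n$ target vectors, a round is bad for $R$ with probability at most $n^{-3/\eta}$.

Different rounds are independent. The probability that some such $R$ has at least $\eta r/\log n$ bad rounds is thus at most

$$2^r\,2^T\,n^{-3r/\log n}\le2^{-r}<1.$$

Fix vectors $\xi_j$ for which this does not occur.

*Writing the signs.* To *use* $x$ at index $j$ means to set $\tau_x=j-1/2$. This does not affect Equation S3 at earlier indices. Elements that are never used receive $\tau_x=m+1/2$.

Process the rounds in order. At the start of round $t$, let $\omega\in\mathbb F_2^B$ mark the indices of that round at which the elements used so far give the wrong parity.

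If some unused $x\in X\setminus X_0$ has $\psi_t(x)=\omega$, use it at the first index of the round. The whole round is then correct.

Otherwise, say that the round *fails*. Go through its indices in order, and use a fresh element of $X_0$ whenever the current parity is wrong. This corrects the index, because $X_0\subseteq S_j$ for all $j$.

It remains to check that $X_0$ is never exhausted. At any time, the unused part $R$ of $X\setminus X_0$ has size at least $r-\lceil\eta r\rceil-T\ge\eta r$. This set only shrinks, so every round that has failed so far is bad for the current $R$. Hence fewer than $\eta r/\log n$ rounds fail, and together they need fewer than $\eta r$ elements of $X_0$. ∎

### C. A circuit that reads the labels

We now introduce a binary *control word*, stored in one or more ordinary registers. A *bit gate* is open when a specified bit has a specified value. If that bit lies in a register of $b$ bits, the bit gate is implemented by at most $2^b$ parallel gates with identical arcs, one for each register value that opens it. This replacement preserves open walks and their weights. A *junction* is a vertex that is always open, implemented by two complementary bit gates in parallel.

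A *memory* with $N$ pages and delay $t$ is a subcircuit, on registers of its own, between $n$ entry junctions and $n$ exit junctions. Its registers have $N$ distinguished settings, called addresses. We require that, for any assignment of real $n\times n$ matrices to the addresses, some choice of weights has the following effect. At the address of a matrix $A$, the terms of the open walks through the memory from entry $x$ to exit $y$ sum to $\varepsilon^tA_{yx}$.

**Lemma 5.** *There is a constant $C$ with the following property. A memory with $N$ pages and delay at most 5 can be completed to a circuit that shatters at least*

$$(1-5\eta)\,Nn^2\log n$$

*settings. The completion, including the entry and exit junctions, uses $O(n\log^2n)$ bit gates and a control word of at most $C\log n$ bits. If each address opens at most one walk from each entry to each exit, the shattering is clean.*

*Proof.* There is one setting for each address, each large block $X=X_{z,d,c}$, and each index $j$ of Lemma 4 for that block. Its control word is

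$$(z,\ d,\ c,\ \max X_0,\ \xi_j,\ j),$$

written in fields of fixed length with $O(\log n)$ bits in total. By Lemma 3, the number of settings per address is

$$(1-o(1))(1-3\eta)(1-2\eta)\,n^2\log n\ \ge\ (1-5\eta)\,n^2\log n.$$

*Tests.* A layered deterministic branching program on the control word can be built as a subcircuit. Each of its states is a junction followed by two complementary bit gates, which lead to the two successor states. Exactly one continuation is open at each step. All weights are 1 unless stated otherwise.

For fixed $x$, the condition $x\in X$ has such a program of length and width $O(\log n)$. It reads $z$ one coordinate at a time, checks that $0\le z_i-x_i<Q$, and accumulates $\sum_i(2x_i-z_i)^2$. It then compares this sum with $d$, and compares $c$ with the constant $\chi(x)$.

The condition $x\in S_j$ needs only a further comparison with $\max X_0$ and the parity $\xi_j\cdot\phi(x)$. Each test therefore uses $O(\log^2n)$ bit gates. We let every test read the whole word, so that all tests have the same length.

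*Stages.* Between source and sink, place one stage for each $x\in V$, in series. Stage $x$ first tests whether $x\in S_j$. If not, it leads directly to its own end. If so, it splits into two branches.

The first branch reads the binary digits of $j$ and leads to the end of the stage. It collects a weight $\rho^{2^i}$ whenever digit $i$ is 1, together with one factor $-1$. Here $\rho>1$ is a parameter. The total weight of this branch is $-\rho^j$.

The second branch leads to entry $x$ of the memory. All exits of the memory feed one shared return program. Starting from exit $y$, this program replaces $y_i$ by $z_i-y_i$, one coordinate at a time, and stops if the result is out of range. It has width $O(n)$ and length $O(\log n)$. From its final state $x'=z-y$, a fresh test checks whether $x'\in X$. The walk continues to the end of stage $x'$ if so, and stops otherwise.

We pad with junctions so that the two branches carry the same power of $\varepsilon$. The total number of bit gates is $O(n\log^2n)$.

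*Weights.* Given a labeling, apply Lemma 4 separately to each address and each large block. In the matrix at that address, put $A_{z-x,\,x}=\rho^{\tau_x}$ for each cell $(x,z-x)$ owned by the block. Set all remaining entries to zero. These choices do not conflict, because each cell has one owner.

By absolute convergence, we may sum over each passage through the memory first. A passage from entry $x\in S_j$ to exit $y$ contributes only if $(x,y)$ is a cell and $z-y\in X$. By Lemma 3, this forces $y=z-x$. The second branch of stage $x$ therefore returns to the end of the same stage, with weight $\rho^{\tau_x}$. Consequently

$$\Phi_\varepsilon=\varepsilon^{L}\prod_{x\in S_j}\left(\rho^{\tau_x}-\rho^j\right) \tag{S4}$$

for an integer $L$ that depends on the setting. Equation S3 shows that this has the prescribed sign.

If the memory has at most one open walk between each entry and exit, the same calculation applies to absolute weights. It gives

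$$\frac{|\Phi_\varepsilon|}{\Phi^++\Phi^-}=\prod_{x\in S_j}\frac{|\rho^{\tau_x}-\rho^j|}{\rho^{\tau_x}+\rho^j}.$$

This tends to 1 as $\rho\to\infty$, because $|\tau_x-j|\ge1/2$. ∎

## S4. Derivation of Equation 3

The upper bounds are Equation 2 for $D\ge3$, and the bound $N_{VC}\le(2M+1)^D$ of Ref. [1] for $D\le2$. A two-node network shatters one input for any $\delta$, so for the lower bounds we may assume that $K$ is large.

### A. One or two inputs

Let $s=\lfloor M/4\rfloor$. For $D=1$, place gates labeled $(1,\alpha)$, $1\le\alpha\le s$, in parallel between source and sink. Give their outgoing arcs arbitrary weights $\pm1$.

For $D=2$, follow this layer by a layer of gates labeled $(2,\beta)$, $1\le\beta\le s$. Put arbitrary weights $\pm1$ on the $s^2$ arcs between the layers.

All other weights are 1. Each setting opens exactly one walk, so $s^D$ settings are shattered cleanly. Lemma 1 gives the claim.

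### B. Three or more inputs

Tying inputs together provides three registers, each of which can drive $M'=M\lfloor D/3\rfloor\ge K/5$ edges. Take $\eta=1/10$ and $Q=2^{20}$. Let $n$ be the largest power of $Q$ with $4n^{C+2}\le M'$, and put $s=\lfloor M'/(4n)\rfloor$.

The memory has two layers. The first has a gate labeled $(1,\alpha)$ for each $(x,\alpha)\in V\times\{1,\dots,s\}$, fed by entry $x$. The second has a gate labeled $(2,\beta)$ for each $(y,\beta)$ in the same set, feeding exit $y$. The arc between these two gates has weight $A^{\alpha\beta}_{yx}$. This memory has $s^2$ pages and delay 3, and each address opens one walk between each entry and exit.

Store the whole control word in register 3. That register then has $O(n^{C+1}\log^2n)$ gates, which is at most $M'/4$ for large $n$. Registers 1 and 2 each have $ns\le M'/4$ gates. Lemmas 5 and 1 now give

$$N_{VC}(M,D)\ge\tfrac12(ns)^2\log n=\Omega(K^2\log K),$$

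with outputs within $\delta$ of 0 and 1. The last step uses $ns\ge M'/8$ and $\log n=\Theta(\log M')$. ∎

## S5. Derivation of Equation 4

### A. A memory that uses both directions of each edge

**Lemma 6.** *For $G\ge2$ and $s\ge1$, there is a memory with delay 5 and $2G^2(G-1)^2s^2$ pages. It uses $G(G+1)$ paired registers with $ns$ pairs each, and two ordinary registers with $Gns$ gates each.*

*Proof.* Arrange the paired registers in an array with rows $1,\dots,G$ and columns $0,\dots,G$. Those in column 0 are *compensators*, and the others are *data registers*. Index the pairs of each register by $(x,\alpha)\in V\times\{1,\dots,s\}$.

For $\sigma=\pm$, let $H^\sigma_{ba}$ be the $ns\times ns$ matrix of weights from the pairs of register $a$ to the $\sigma$-gates of register $b$. We choose these matrices as follows.

- If $a$ and $b$ are data registers in different rows and different columns, $H^+_{ba}$ and $H^-_{ba}$ are free. Each consists of $s^2$ submatrices of size $n\times n$, which are the pages. This gives the stated number of pages.
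- All other matrices between data registers vanish.
- If $a$ is a data register and $b_0$ is the compensator of a different row, set
$$H^+_{ab_0}=\mathbf I,\qquad H^\sigma_{b_0a}=-\sum_{b}H^+_{ab}H^\sigma_{ba}, \tag{S5}$$
where $b$ runs over the data registers in the row of $b_0$.
- All remaining matrices vanish. In particular, there are no arcs within a row.

The first ordinary register encodes a row $i$ and an index $\alpha$. For each $(i,x,\alpha)$ it has a gate that opens at the value encoding $(i,\alpha)$. This gate is fed by entry $x$, and it feeds the $+$ gate of pair $(x,\alpha)$ in every data register of row $i$.

The second ordinary register encodes a column $j\ge1$ and an index $\beta$. For each $(j,y,\beta)$ it has a gate that opens at the value encoding $(j,\beta)$. This gate is fed by pair $(y,\beta)$ of every register in column $j$, and it feeds exit $y$. All arcs at ordinary gates have weight 1.

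Consider the page of $H^\sigma_{ba}$ with column index $\alpha$ and row index $\beta$. To address it, set $a$ to $+1$, set the entire row of $b$ to $\sigma1$, and set all other paired registers to 0. Let the first ordinary register encode the row of $a$ and $\alpha$. Let the second encode the column of $b$ and $\beta$.

An open walk enters the array at $a$, the only open register in its row. It then alternates between $a$ and the row of $b$. It must leave from $b$, the only open register in its column.

By Equation S5, the round trips from $a$ to the row of $b$ and back have total weight matrix

$$\sum_{b'\text{ in the row of }b}H^+_{ab'}H^\sigma_{b'a}=0.$$

Only walks with no round trip remain. These have five arcs and contribute $\varepsilon^5(H^\sigma_{ba})_{(y,\beta),(x,\alpha)}$, as required. ∎

### B. Counting the driven edges

Fix $\eta$, $Q$ and $G$. Below, $o(\cdot)$ refers to $D\to\infty$ and is uniform in $M$, because $K\ge D$.

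Let $n$ be the largest power of $Q$ not exceeding $K^{1-\eta}$. Apply Lemma 5 to the memory of Lemma 6, and divide the control word evenly among $\lceil2C/\eta\rceil$ registers. Each has at most $2n^{\eta/2}$ values. The completion therefore uses

$$O\big(n^{1+\eta/2}\log^2n\big)=o(K)$$

gates. The total number of registers is the constant $D_0=G(G+1)+2+\lceil2C/\eta\rceil$.

By Lemma 2, the number of driven edges required is

$$K_0=G(G+1)(ns+1)+8Gns+o(K)=G(G+9)\,ns+o(K),$$

where the error term does not depend on $s$. Supplying these edges takes at most $K_0/M+D_0$ inputs. It is thus enough that $K_0\le K(1-D_0/D)$.

Choose the largest $s$ that satisfies this inequality. Since $n=o(K)$,

$$ns=(1-o(1))\frac{K}{G(G+9)}.$$

We also have $\log n=(1-\eta-o(1))\log K$. Lemmas 2, 5 and 6 therefore give

$$N_{VC}(M,D)\ge(2-o(1))\,(1-5\eta)(1-\eta)\left(\frac{G-1}{G+9}\right)^2K^2\log K.$$

As $\eta$ may be arbitrarily small and $G$ arbitrarily large,

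$$\liminf_{D\to\infty}\ \inf_{M\ge1}\frac{N_{VC}(M,D)}{K^2\log K}\ge2.$$

The right side of Equation 2 is $(2+o(1))K^2\log K$, also uniformly in $M$. This proves Equation 4 and completes the proof of the Theorem. ∎
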